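\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\RR}{\mathbb R}

\title{Treatment-effect estimation and pointwise testing under proportional missing-not-at-random observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Observation is called proportional when its probability may depend on unobserved outcomes but differs between treatment groups only by a constant factor. With monotone dropout, this condition is known to keep the mixed model for repeated measures (MMRM) centered under the global null hypothesis. We show that it also supports estimation under alternatives and tests of the pointwise null hypothesis at the final visit. We consider two groups of $n$ subjects, a fixed number of visits, and a treatment that shifts the outcome vector by a bounded vector $\delta$. The probability of complete observation is unknown, proportional between groups, and bounded away from zero. For normal outcomes with unstructured covariance, we construct confidence sets with finite-sample coverage and diameter of order $n^{-1/2}+\|\delta\|/\log n$. For an unknown smooth density with regular tails between exponential and normal, the order is $n^{-1/2}+\|\delta\|/\log(e+n\|\delta\|^2)$. Both rates are minimax optimal at each effect size, and we also determine the optimal rates under departures from proportionality. Effects of order $n^{-1/2}$ can therefore be estimated at the usual rate, although the group means cannot. For normal outcomes and monotone dropout that does not depend on future outcomes, an explicit correction of MMRM is asymptotically normal and correctly centered when $\|\delta\|=o(n^{-1/2}\log n)$. This range is sharp, and within it the correction has no first-order cost if the data are missing at random. Finally, for a positive outcome density, an exponential moment suffices to identify $\delta$, whereas with two or more visits no stretched-exponential moment does.
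\end{abstract}

\section{Introduction}

A confirmatory trial with repeated measurements usually makes its claim about one prespecified visit. The claim is that treatment changes the outcome at that visit, and it is reported with an estimate and a confidence interval for the corresponding estimand \citep{ich}. The mixed model for repeated measures (MMRM) supplies the test, the estimate, and the interval when outcomes are missing at random (MAR) \citep{mallinckrodt}. In practice, subjects often leave because of a deterioration that is never recorded, so that the data are missing not at random (MNAR).

\citet{maruo} recently showed that part of the MMRM analysis survives in this situation. Their proportional observation condition lets the probability of being observed depend on the whole outcome vector, provided that its ratio between groups is constant. Under this condition and monotone missingness, the MMRM treatment contrasts converge to zero if treatment has no effect at any visit. The authors point out three questions that this result does not answer. It does not cover the pointwise null hypothesis, under which treatment may act at earlier visits. It does not justify estimation when there is an effect. It also does not say how much departure from proportionality is tolerable.

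Existing theory gives reasons to doubt that much more is possible. Suppose that an outcome is normal and that its observation probability is only known to be bounded below. \citet{ma24} showed that the mean can then be estimated consistently from the tails, but that the minimax error is of order $(\log n)^{-1/2}$. \citet{verchand} studied high-dimensional estimation in this model, and \citet{ma26} studied adaptive confidence intervals. Applying such one-sample methods to each group gives intervals far wider than the effects, of order $n^{-1/2}$, that trials are designed to detect.

Other approaches use the relation between the groups. Selection that factorizes into a group term and an outcome term preserves odds ratios \citep{prentice,chan}, but an odds ratio is not a mean difference. Treatment can serve as a shadow variable under a completeness condition; see \citet{zuo}, who also note that a null effect is identified although completeness fails there. Trimmed means identify a location shift when all missing values lie in the trimmed tail \citep{ocampo}. The identification result closest to ours is that of \citet{dhm}, who identify covariate effects on a scalar outcome when selection becomes independent of the covariates as the outcome tends to infinity. To our knowledge, none of this work determines how accurately a mean difference can be estimated under an unspecified proportional mechanism.

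We determine this accuracy when treatment shifts the outcome vector and the probability of complete observation is bounded below. The central finding is that proportionality makes the error due to MNAR missingness \emph{relative} to the treatment effect. The tails are needed only to calibrate a factor that multiplies the effect, and a slowly converging calibration is enough when the effect is small. We obtain matching upper and lower bounds for normal outcomes and for a nonparametric class of outcome distributions. Within these models, the bounds answer all three questions above.

Section~\ref{sec:main} gives these bounds, together with a sharp moment condition for identification. Section~\ref{sec:mmrm} gives a closed-form correction of the MMRM estimator. The proofs are in the appendices.

\section{Inference under a proportional observation condition}
\label{sec:main}

\subsection{General setting and assumptions}

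There are two groups, $G=1$ (control) and $G=2$ (treatment), and we have independent random samples of $n$ subjects from each. The full response vector is $\mathbf Y=(Y_1,\ldots,Y_T)^\top$, with $T$ fixed. We assume that it has density $f(y)$ in group 1 and $f(y-\delta)$ in group 2. Thus $\delta_t$ is the treatment effect at visit $t$. The global null hypothesis is $\delta=0$, and the pointwise null hypothesis is $\delta_T=0$. A baseline measurement can be included as a coordinate with zero effect. We write $\|\cdot\|$ for the Euclidean and operator norms and $e_1,\ldots,e_T$ for the standard basis, and we set $e_0=0$.

A \emph{completer} is a subject whose outcomes are all observed. Let
\[
w_g(y)=\Pr(\text{completer}\mid \mathbf Y=y,G=g).
\]
The completers have subdensities
\[
q_1(y)=w_1(y)f(y),\qquad q_2(y)=w_2(y)f(y-\delta).
\]
In this section nothing is assumed about the other missing-data patterns, which may be nonmonotone. For $0\le\eta\le1$, we say that observation is \emph{$\eta$-proportional} if, for some unknown $c>0$,
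\begin{equation}\label{eq:po}
e^{-\eta}\,c\,w_1(y)\le w_2(y)\le e^{\eta}\,c\,w_1(y)\quad\text{for all }y.
\end{equation}
With $\eta=0$ and monotone missingness, this is the condition of \citet{maruo} at the final visit. The functions $w_g$ need only be measurable.

Fix $M\ge1$ and $0<\varepsilon<1$. We study two models, each of which assumes \eqref{eq:po} and $\|\delta\|\le1$.

\medskip\noindent\textbf{The normal model $\cN(\eta)$.}
Here $f$ is the $N(\mu,\Sigma)$ density, as in MMRM. The parameters are unknown, with $\|\mu\|\le M$ and all eigenvalues of $\Sigma$ in $[M^{-1},M]$. We require $w_1,w_2\ge\varepsilon$ only on a known nonempty open cone $A\subseteq\RR^T$ with vertex at the origin. For example, $A$ may be the orthant of subjects who do well at every visit, or all of $\RR^T$.

\medskip\noindent\textbf{The nonparametric model $\cS_p(\eta)$, $1\le p\le2$.}
Here $u=\log f$ is an unknown twice continuously differentiable function such that
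\begin{equation}\label{eq:class}
\|\nabla^2u(y)\|\le M,\qquad M^{-1}\|y\|^p-M\le-u(y)\le M\|y\|^p+M\quad\text{for all }y.
\end{equation}
We require $w_1,w_2\ge\varepsilon$ everywhere. The density may be skewed or multimodal. The cases $p=1$ and $p=2$ correspond to exponential and normal tails.

\subsection{Main result on estimation and pointwise testing}

Put $\Lambda_n(x)=\log(e+nx^2)$ and define
\begin{equation}\label{eq:rate}
\psi_n(\delta)=
\begin{cases}
\dfrac1{\sqrt n}+\dfrac{\|\delta\|}{\Lambda_n(1)}+\dfrac{\eta}{\Lambda_n(\eta)^{1/2}}&\text{in }\cN(\eta),\\[3ex]
\dfrac1{\sqrt n}+\dfrac{\|\delta\|}{\Lambda_n(\|\delta\|)}+\dfrac{\eta}{\Lambda_n(\eta)^{1-1/p}}&\text{in }\cS_p(\eta).
\end{cases}
\end{equation}
The three terms are the sampling error, the cost of the unknown MNAR mechanism, and the cost of nonproportionality. Constants below may depend on $T,M,\varepsilon,A,p$ and on the error probabilities $\alpha$ and $\gamma$. They never depend on $n$, $\delta$, or $\eta$.

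\begin{theorem}\label{thm:rate}
Consider either $\cN(\eta)$ or $\cS_p(\eta)$, and let $\alpha,\gamma\in(0,1)$.
\begin{enumerate}
\item[(a)] There are a confidence set $\cC_n$, computed from the completers, and a constant $K$ such that, for every $n$ and every distribution in the model,
\[
\Pr\Bigl\{\delta\in\cC_n\ \text{ and }\ \sup_{b\in\cC_n}\|b-\delta\|\le K\psi_n(\delta)\Bigr\}\ge1-\alpha .
\]
\item[(b)] Suppose that $\varepsilon\le1/12$ and $M\ge M_0$, where $M_0$ depends only on $T$ and $p$. There is a constant $k>0$ with the following property. For every $n$ and every $\delta$ with $\|\delta\|\le1/2$, the model contains two distributions with effects $\delta$ and $\delta+de_T$, where $|d|\ge k\psi_n(\delta)$, under which the laws of the entire observed data set are within total variation distance $\gamma$. In both distributions only the final visit can be missing, and in the first it is missing completely at random.
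\end{enumerate}
\end{theorem}

The set $\cC_n$ is constructed explicitly in Appendix~\ref{app:rate}. It uses $\eta$ and the constants that define the model, and it adapts to the unknown size of $\delta$. Any point of $\cC_n$ is an estimator whose error is at most $K\psi_n(\delta)$ with probability at least $1-\alpha$.

Part (b) shows that no method improves this order, even with the data of noncompleters. Under one of the two distributions, any estimator of the final-visit effect has error at least $k\psi_n(\delta)/2$ with probability at least $(1-\gamma)/2$. Under the first, any interval with coverage $1-\alpha$ throughout the model has length at least $k\psi_n(\delta)$ with probability at least $1-2\alpha-\gamma$.

Three consequences can be read from \eqref{eq:rate}. First, if $\eta=0$ and $\|\delta\|=O(n^{-1/2})$, the rate is $n^{-1/2}$ in both models. This holds in $\cS_p(0)$ although the group means need not be identified there: at $\delta=0$, a bounded factor can be moved between $f$ and $w_g$. Second, if $\eta=0$ and $\sqrt n\|\delta\|\to\infty$, then $\psi_n(\delta)/\|\delta\|\to0$. An effect large enough to be detected reliably can thus be estimated with vanishing relative error. Third, the rate $n^{-1/2}$ near the null survives a departure from proportionality exactly when $\eta=O(n^{-1/2})$. For fixed $\eta>0$, the normal rate returns to the one-sample order $(\log n)^{-1/2}$.

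The theorem also gives the detection boundary for the pointwise null hypothesis. Let $\delta^\circ=(\delta_1,\ldots,\delta_{T-1},0)^\top$ collect the effects at the earlier visits.

\begin{corollary}\label{cor:test}
In either model, reject $\delta_T=0$ when $\cC_n$ contains no $b$ with $b_T=0$. This test has level $\alpha$ for every $n$, whatever the earlier effects. For a constant $K'$, its power is at least $1-\alpha$ whenever $|\delta_T|\ge K'\psi_n(\delta^\circ)$. Conversely, under the conditions of Theorem~\ref{thm:rate}(b) and for each $\delta^\circ$ with $\|\delta^\circ\|\le1/2$, every level-$\alpha$ test has power at most $\alpha+\gamma$ at some distribution with these earlier effects and with $|\delta_T|\ge k\psi_n(\delta^\circ)$.
\end{corollary}

\subsection{Identification without smoothness}

Identification needs much less than \eqref{eq:class}. Call $(f,\delta,w_1,w_2)$ a \emph{proportional shift model} if $w_2=cw_1$ for some $c>0$ and $\inf_yw_1(y)>0$. No smoothness is assumed, and $\delta$ is unrestricted.

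\begin{theorem}\label{thm:id}
\leavevmode
\begin{enumerate}
\item[(a)] Consider a proportional shift model with $f>0$ almost everywhere and $\int e^{\lambda\|y\|}f(y)\,dy<\infty$ for some $\lambda>0$. Every proportional shift model with the same completer subdensities $(q_1,q_2)$ has the same effect $\delta$.
\item[(b)] Let $T\ge2$ and $0<s<1$. There are two proportional shift models, each with a positive continuous density satisfying $\int\exp(\|y\|^s)f(y)\,dy<\infty$, that give the same distribution of all observed data, although $\delta_T=0$ in one and $\delta_T\ne0$ in the other.
\end{enumerate}
\end{theorem}

Part (a) does not require $w_g$ to have a limit at infinity, and it does not require $c=1$. Proportionality cannot be dropped from it. Indeed, for $f(y)\propto\exp(-\sum_t|y_t|)$ the ratio $f(y)/f(y-\delta)$ is bounded above and below, so a nonproportional $w_2$ can cancel the shift exactly. The proof is in Appendix~\ref{app:id}.

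\subsection{Intuition and examples}

\noindent\textbf{Example 1: One visit.}\par\nopagebreak
Let $T=1$ and $\eta=0$. The unknown mechanism cancels from the ratio of the completer subdensities:
\[
\log\frac{q_2(y)}{q_1(y)}=\log c+u(y-\delta)-u(y).
\]
For normal outcomes with variance $\sigma^2$, this is a linear function with slope $\theta=\delta/\sigma^2$. The slope can be estimated at rate $n^{-1/2}$, as in a case--control study \citep{prentice}. To recover $\delta$, we also need $\sigma^2$.

The data extend over a range of order $\sqrt{\log n}$. Across this range $\log f$ falls by an amount of order $\log n$, whereas $\log w_1$ changes by at most $\log(1/\varepsilon)$. The curvature of $\log q_1$ therefore determines $\sigma^2$ up to an error of order $1/\log n$. This use of the tails follows the idea of \citet{ma24}. In the product $\delta=\sigma^2\theta$, the slow error is multiplied by $\theta$, which gives the term $|\delta|/\log n$.

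When $f$ is unknown, the density ratio cannot be extrapolated into the tails. It must be measured there, which is possible only where $n\delta^2f(y)$ is large. This is why $\log n$ is replaced by $\log(e+n\delta^2)$.

\medskip\noindent\textbf{Example 2: Probit missingness.}\par\nopagebreak
The mechanism $w_g(y)=c^{g-1}\Phi(y_T)$ in Example 1 of \citet{maruo} is bounded below on the half-space $y_T>0$. Probit mechanisms of the kind used in their simulations give completion probabilities of the form
\[
w_g(y)=c^{g-1}\prod_t\{1-\Phi(\gamma_0+0.5y_{t-1}+y_t)\}
\]
on a fixed standardized scale, whether missed visits are intermittent or lead to dropout. These are bounded below on the negative orthant. With normal outcomes, both mechanisms belong to $\cN(0)$. The analyst must specify the cone, but not the link function or its coefficients.

\section{A corrected MMRM estimator}
\label{sec:mmrm}

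We now bring in the partially observed subjects and obtain a Wald interval. Suppose that missingness is monotone, and let $R\in\{0,\ldots,T\}$ be the last observed visit. Let $\cN_{\mathrm{seq}}$ consist of the distributions in $\cN(0)$ with monotone missingness for which
\begin{equation}\label{eq:seq}
\Pr(R\ge t\mid\mathbf Y=y,G=g)=c_{g,t}\,\omega_t(y_1,\ldots,y_t),\qquad t=1,\ldots,T,
\end{equation}
for unknown positive constants $c_{g,t}$ and unknown functions $\omega_t$. This combines proportional observation at every visit with non-future dependence \citep{kenward}. Dropout at visit $t$ may still depend on the unobserved $Y_t$.

Let $\hat\delta$ and $\hat\Sigma$ be the maximum likelihood MMRM estimators, with unrestricted group-by-visit means and a common unstructured covariance matrix. We need a second covariance estimator, based on the tails. Choose $x_0$ so that $A$ contains the closed ball with center $x_0$ and radius $2+\sqrt T$. Let $r_n=\max\{1,(\kappa_0\log n)^{1/2}\}$, where $\kappa_0>0$ is the constant in Lemma~\ref{lem:cov}. For $0\le j,l\le T$, let $m_{jl}$ be the number of control completers in the cube
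\[
r_n(x_0+e_j+e_l)+[0,1/r_n]^T,
\]
with a zero count replaced by one. Form the symmetric matrix with entries
\begin{equation}\label{eq:tail}
-\frac1{r_n^2}\log\frac{m_{jl}\,m_{00}}{m_{j0}\,m_{l0}},\qquad 1\le j,l\le T.
\end{equation}
Truncate its eigenvalues to $[M^{-1},M]$, and let $\tilde\Sigma$ be the inverse of the result.

Write $\hat\Sigma=\hat L\hat D\hat L^\top$ and $\tilde\Sigma=\tilde L\tilde D\tilde L^\top$, where $\hat L,\tilde L$ are unit lower triangular and $\hat D,\tilde D$ are diagonal. Let $N_{gt}$ be the number of subjects in group $g$ observed at visit $t$. The corrected estimator and its estimated covariance matrix are
\begin{equation}\label{eq:corr}
\tilde\delta=\tilde L\tilde D\,\hat D^{-1}\hat L^{-1}\hat\delta,\qquad
\tilde V=\tilde L\,\diag\left\{\frac{\tilde D_{tt}^2}{\hat D_{tt}}\left(\frac1{N_{1t}}+\frac1{N_{2t}}\right)\right\}\tilde L^\top .
\end{equation}

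\begin{theorem}\label{thm:mmrm}
\leavevmode
\begin{enumerate}
\item[(a)] Along any sequence of distributions in $\cN_{\mathrm{seq}}$ whose effects satisfy $\|\delta_n\|=o(n^{-1/2}\log n)$, we have $\tilde V=O_p(n^{-1})$,
\[
\tilde V^{-1/2}(\tilde\delta-\delta_n)\xrightarrow{d}N(0,I_T),\qquad\text{and}\qquad
\frac{\tilde\delta_T-\delta_{n,T}}{\tilde V_{TT}^{1/2}}\xrightarrow{d}N(0,1).
\]
\item[(b)] If the mechanisms in (a) are also MAR, then $\tilde\delta-\hat\delta=o_p(n^{-1/2})$.
\item[(c)] Let $\varepsilon\le1/12$ and $M\ge M_0$. Suppose that $\|\delta_n\|\le1/2$ and $\liminf\sqrt n\|\delta_n\|/\log n>0$. There are two sequences in $\cN_{\mathrm{seq}}$, with effects $\delta_n$ and $\delta_n+o(\|\delta_n\|)$, such that for no estimator of the final-visit effect does $\sqrt n$ times the error have a mean-zero normal limit along both.
\end{enumerate}
\end{theorem}

The mechanism and the nuisance parameters may vary with $n$ in part (a), so the normal approximation is uniform in them. The proof is in Appendix~\ref{app:mmrm}. The next example shows that the correction is needed.

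\medskip\noindent\textbf{Example 3: An early effect that has disappeared by the final visit.}\par\nopagebreak
Let $T=2$ and $\mu=0$, with unit variances and correlation $\rho\in(0,1)$. Suppose that $Y_1$ is always observed and that, in both groups, $Y_2$ is observed with probability
\[
\Phi\left\{(Y_2-\rho Y_1)/\sqrt{1-\rho^2}\right\}.
\]
Subjects who do worse than their first visit predicts are then more likely to leave. Let $\delta=(h/\sqrt n,0)^\top$, so that the pointwise null hypothesis holds.

Selection leaves the regression slope $\rho$ unchanged and multiplies the residual variance by $1-1/\pi$, the variance of the density $2\Phi'(z)\Phi(z)$. By expansion \eqref{eq:tau} in Appendix~\ref{app:mmrm}, $\sqrt n\,\hat\delta_2$ is asymptotically normal with mean
\[
\rho h-(1-1/\pi)\rho h=\rho h/\pi
\]
and a variance that does not depend on $h$. For $\rho=0.8$, MMRM thus attributes about a quarter of the early effect to the final visit. Its limiting type I error rate tends to one as $h$ increases. The Wald test based on \eqref{eq:corr} has its nominal limiting size for every $h$.

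\section{Discussion}

We have determined the optimal rates of inference for a longitudinal shift effect under proportional observation. The results refine the distinction between testing and estimation drawn by \citet{maruo}. At the global null, the unknown mechanism produces no bias because its contribution is proportional to the effect. Near the global null, its contribution can be made no larger than the sampling error. For a fixed nonzero effect it dominates, and only a logarithmic rate is possible. The same analysis explains why earlier effects matter for the pointwise null hypothesis: they enter the detection boundary even when the final effect is zero.

These conclusions use assumptions that the global null result does not need. Treatment must act as a location shift, and the probability of completion must be bounded below, at least on a cone in the normal model. Our procedures rely on the outcome model in the tails, and they do not cover bounded rating scales. The quantity $\delta$ is the effect on the full outcome vector, so whether it is the relevant estimand depends on how outcomes after intercurrent events are defined.

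There are also limits to what the rates say about a particular trial. The sets in Theorem~\ref{thm:rate} have guaranteed coverage at every sample size, but they require the model constants to be specified, and we have not optimized their numerical size. The estimator $\tilde\Sigma$ was chosen for its short proof and may be noisy in moderate samples. Appendix~\ref{app:mmrm} shows that any covariance estimator with uniform error $O_p(1/\log n)$ can replace it. We have not assessed the normal approximation by simulation.

In summary, within the shift models considered here, proportional observation permits valid pointwise tests and confidence sets for the treatment effect without a parametric model for missingness. Their accuracy is of the usual order $n^{-1/2}$ for effects of the size that a trial is powered to detect, and Theorem~\ref{thm:rate} gives the optimal order for larger effects.

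\clearpage
\appendix

\section{Proofs of Theorem \ref{thm:rate} and Corollary \ref{cor:test}}
\label{app:rate}

Throughout, $C$ is a positive constant that may change from line to line, $B_r$ is the closed ball of radius $r$ about the origin, and $\osc$ denotes supremum minus infimum. For a set $J$, let $Q_g(J)=\int_Jq_g$, and let $N_g(J)$ be the number of completers of group $g$ in $J$.

\subsection{Choice of radius}

Both confidence sets impose a constraint at each of several radii, in the spirit of \citet{lepski}. Given $K_0>0$ and a positive integer $r_0$, put
\[
t_r=n^{-1/2}\exp(K_0r^p).
\]
Call an integer $r$ \emph{admissible} if $r\ge r_0$ and $t_r\le1/2$. In the normal model we take $p=2$. If $n$ is below any fixed constant, then $\cC_n=B_1$ satisfies Theorem~\ref{thm:rate}(a) for large $K$. We may therefore assume that $n$ is large, and in particular that $r_0$ is admissible.

\begin{lemma}\label{lem:radius}
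For every $m\in[0,1]$ there is an admissible $r$ such that
\[
r^p\ge\Lambda_n(m)/C,\qquad t_r\le C\{n^{-1/2}+m/\Lambda_n(m)\},
\]
where $C$ depends only on $K_0$, $r_0$, and $p$.
\end{lemma}

\begin{proof}
Let $z=\sqrt n\,m$, so that $\Lambda_n(m)=\log(e+z^2)$. If $z\le\max\{4,\exp(2K_0r_0^p)\}$, take $r=r_0$. Otherwise take $r=\lfloor\{\log z/(2K_0)\}^{1/p}\rfloor\ge r_0$. Then $r^p\ge\Lambda_n(m)/C$ and $t_r\le\sqrt{z/n}=m/\sqrt z\le1/2$. Finally, $\sqrt z\ge\Lambda_n(m)/C$.
\end{proof}

\subsection{Upper bound in the nonparametric model}

For an integer $r\ge1$, partition $\RR^T$ into cubes of side $1/r$, and let $J(y)$ be the cube containing $y$. Define
\[
\ell_g(y)=\log\{r^TQ_g(J(y))\},\qquad
\hat\ell_g(y)=\log\bigl[r^T\max\{N_g(J(y)),1\}/n\bigr].
\]
Fix a smooth probability density supported in $B_1$, and let $\varrho_r$ be its rescaling to $B_{\kappa r}$, where $\kappa=1/(16M^2)$. Set $H_g=\varrho_r*\ell_g$ and $\hat H_g=\varrho_r*\hat\ell_g$. The next lemma shows that the true shift aligns $H_1$ with $H_2$ up to a constant, and that a different shift does not.

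\begin{lemma}\label{lem:align}
For all $r$ larger than a constant, all distributions in $\cS_p(\eta)$, and all $b\in B_1$,
\begin{align}
\osc_{x\in B_r}\{H_2(x)-H_1(x-\delta)\}&\le C(\|\delta\|/r+\eta),\label{eq:align}\\
\osc_{x\in B_r}\{H_1(x-\delta)-H_1(x-b)\}&\ge M^{-1}r^{p-1}\|b-\delta\|.\label{eq:sep}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:class}, $|u|\le2M$ on $B_1$. Taylor's formula gives $\|\nabla u(0)\|\le C$, and hence $\|\nabla u(y)\|\le C(1+\|y\|)$. Thus $u$ varies by at most $C$ on each cube that meets $B_{3r}$. Since $\varepsilon\le w_1\le1$,
\begin{equation}\label{eq:vbound}
|\ell_1-u|\le C\quad\text{on }B_{3r}.
\end{equation}
Write $H_1=U+V$, where $U=\varrho_r*u$ and $V=\varrho_r*(\ell_1-u)$. Because $\int\|\nabla\varrho_r\|\le C/r$, we have $\|\nabla V\|\le C/r$ on $B_{2r}$.

By \eqref{eq:po}, $\log(q_2/q_1)$ is within $\eta$ of $\log c+u(\cdot-\delta)-u$. The latter function is $M\|\delta\|$-Lipschitz. The ratio $Q_2(J)/Q_1(J)$ is a weighted average of $q_2/q_1$ over $J$, so
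\[
|\ell_2(y)-\ell_1(y)-\log c-u(y-\delta)+u(y)|\le\eta+M\sqrt T\,\|\delta\|/r .
\]
After convolution with $\varrho_r$, the same bound holds for $|H_2(x)-\log c-U(x-\delta)-V(x)|$. Now $H_1(x-\delta)=U(x-\delta)+V(x-\delta)$, and $|V(x)-V(x-\delta)|\le C\|\delta\|/r$ on $B_r$. This proves \eqref{eq:align}.

For \eqref{eq:sep}, suppose that $d=b-\delta\ne0$, let $\bar d=d/\|d\|$, and define
\[
\bar H(x)=\int_0^1H_1(x-\delta-sd)\,ds,\qquad F(x)=H_1(x-\delta)-H_1(x-b)=d^\top\nabla\bar H(x).
\]
Then
\begin{equation}\label{eq:second}
r\osc_{B_r}F\ge\int_0^r\{F(-s\bar d)-F(s\bar d)\}\,ds
=\|d\|\,\{2\bar H(0)-\bar H(r\bar d)-\bar H(-r\bar d)\}.
\end{equation}
If $r\ge1/\kappa$, then $\bar H(x)$ is an average of $\ell_1$ over points within distance $\kappa r+1\le2\kappa r$ of $x$. By \eqref{eq:class} and \eqref{eq:vbound},
\begin{align*}
\bar H(0)&\ge-M(2\kappa r)^p-C\ge-r^p/(8M)-C,\\
\bar H(\pm r\bar d)&\le-M^{-1}\{(1-2\kappa)r\}^p+C\le-3r^p/(4M)+C.
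\end{align*}
The last expression in braces in \eqref{eq:second} is therefore at least $5r^p/(4M)-C$, which exceeds $r^p/M$ for large $r$.
\end{proof}

At most $Cr^{2T}$ cubes meet $B_{3r}$, and each satisfies $Q_g(J)\ge\exp(-Cr^p)$. Chebyshev's inequality gives
\[
\Pr\left\{\left|\frac{N_g(J)}{nQ_g(J)}-1\right|>t_r\right\}\le\frac1{nQ_g(J)t_r^2}\le\exp\{(C-2K_0)r^p\}.
\]
Choose $K_0$ so that the sum of these bounds over both groups, all such cubes, and all $r\ge1$ is at most $\alpha$. Then, with probability at least $1-\alpha$, every admissible $r$ satisfies $|\hat\ell_g-\ell_g|\le2t_r$ on $B_{3r}$, and hence $|\hat H_g-H_g|\le2t_r$ on $B_{2r}$. We work on this event.

Define $\cC_n$ as the set of $b\in B_1$ such that
\[
\osc_{x\in B_r}\{\hat H_2(x)-\hat H_1(x-b)\}\le K_1(\|b\|/r+\eta+t_r)\quad\text{for every admissible }r.
\]
Take $r_0$ large enough for Lemma~\ref{lem:align}. By \eqref{eq:align}, $\delta\in\cC_n$ for a suitable constant $K_1$. For any $b\in\cC_n$, \eqref{eq:sep} and the triangle inequality give
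\[
M^{-1}r^{p-1}\|b-\delta\|\le C\{(\|\delta\|+\|b-\delta\|)/r+\eta+t_r\}.
\]
This constant $C$ does not depend on $r_0$, so we may also require $r_0^p\ge2CM$. Then
\[
\|b-\delta\|\le C\{\|\delta\|r^{-p}+\eta r^{1-p}+t_r\}
\]
for every admissible $r$. Apply Lemma~\ref{lem:radius} with $m=\max(\|\delta\|,\eta)$. Since $\Lambda_n$ is increasing and at least one, the right side is at most $K\psi_n(\delta)$. This proves Theorem~\ref{thm:rate}(a) for $\cS_p(\eta)$.

\subsection{Upper bound in the normal model}

\begin{lemma}\label{lem:cov}
There are constants $\kappa_0>0$ and $C$ such that the estimator $\tilde\Sigma$ defined from \eqref{eq:tail} satisfies
\[
\Pr\{\|\tilde\Sigma-\Sigma\|>C/\log n\}\le Cn^{-1/2}
\]
for all $n\ge2$ and all distributions in $\cN(\eta)$.
\end{lemma}

\begin{proof}
Write $r=r_n$ and $u=\log f$. All the cubes lie in $A$, and $\|\nabla u\|\le Cr$ on them. The cube $J$ with corner $x=r(x_0+e_j+e_l)$ therefore satisfies
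\[
|\log Q_1(J)-u(x)+T\log r|\le C,\qquad Q_1(J)\ge\exp(-C_1r^2)
\]
for a constant $C_1$. Take $\kappa_0=1/(2C_1)$. We may assume that $\kappa_0\log n\ge1$, so that $Q_1(J)\ge n^{-1/2}$. By Chebyshev's inequality, all counts lie between one half and three halves of their means with probability at least $1-Cn^{-1/2}$. Since $u$ is quadratic,
\[
u(rx_0+re_j+re_l)-u(rx_0+re_j)-u(rx_0+re_l)+u(rx_0)=-r^2(\Sigma^{-1})_{jl}.
\]
On the above event, each entry \eqref{eq:tail} is thus within $C/r^2$ of $(\Sigma^{-1})_{jl}$. Eigenvalue truncation is the Frobenius projection onto a convex set containing $\Sigma^{-1}$, and inversion is Lipschitz on that set.
\end{proof}

Let $\theta=\Sigma^{-1}\delta$, so that $\|\theta\|\le M\|\delta\|\le M$. For an integer $r\ge1$ and $j=0,\ldots,T$, let $J_j=r(x_0+e_j)+[0,1]^T$, which is contained in $A$. Define
\[
S_j(\vartheta)=\sum_{\text{control completers }i:\ \mathbf Y_i\in J_j}\exp(\vartheta^\top\mathbf Y_i),\qquad
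W_j(\vartheta)=\log\frac{S_j(\vartheta)}{N_2(J_j)} .
\]
The ratio $f(y-\delta)/f(y)$ is a constant multiple of $\exp(\theta^\top y)$. By \eqref{eq:po}, $\log\{\mathrm ES_j(\theta)/\mathrm EN_2(J_j)\}$ is therefore within $\eta$ of a number that does not depend on $j$.

The weights $\exp(\theta^\top y)$ vary by a bounded factor over $J_j$, and $Q_g(J_j)\ge\exp(-Cr^2)$. Hence both $S_j(\theta)$ and $N_2(J_j)$ have variance at most $n^{-1}\exp(Cr^2)$ times their squared mean. As before, choose $K_0$ so that, with probability at least $1-\alpha/2$, their relative errors are at most $t_r$ for all $j$ and $r$. On this event $\theta$ belongs to
\[
\hat\Theta=\Bigl\{\vartheta\in B_M:\ \max_j|W_j(\vartheta)-W_0(\vartheta)|\le2\eta+8t_r\ \text{ for every admissible }r\Bigr\}.
\]
We take $\hat\Theta$ to be empty if one of the required sums or counts is zero.

Let $\vartheta\in\hat\Theta$ and $d=\vartheta-\theta$. The difference $W_j(\vartheta)-W_j(\theta)$ is the logarithm of a weighted average of $\exp(d^\top y)$ over points of $J_j$. It is therefore within $\sqrt T\|d\|$ of $rd^\top(x_0+e_j)$. Subtracting the case $j=0$ gives
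\[
r|d_j|\le2\sqrt T\|d\|+4\eta+16t_r,\qquad j=1,\ldots,T.
\]
With $r_0=4T$, it follows that $\|d\|\le C(\eta/r+t_r)$. Lemma~\ref{lem:radius} with $m=\eta$ yields
\begin{equation}\label{eq:theta}
\sup_{\vartheta\in\hat\Theta}\|\vartheta-\theta\|\le C\{n^{-1/2}+\eta/\Lambda_n(\eta)^{1/2}\}.
\end{equation}

Let $K_2$ be the constant $C$ of Lemma~\ref{lem:cov}, and set
\[
\cC_n=\bigl\{b\in B_1:\ \|b-\tilde\Sigma\vartheta\|\le K_2\|\vartheta\|/\log n\ \text{ for some }\vartheta\in\hat\Theta\bigr\}.
\]
For large $n$, the above event and $\|\tilde\Sigma-\Sigma\|\le K_2/\log n$ hold together with probability at least $1-\alpha$. Then $\delta=\Sigma\theta\in\cC_n$. Moreover, every $b\in\cC_n$, with its associated $\vartheta$, satisfies
\[
\|b-\delta\|\le C\{\|\vartheta-\theta\|+\|\theta\|/\log n\}\le K\psi_n(\delta)
\]
by \eqref{eq:theta}. This completes the proof of Theorem~\ref{thm:rate}(a).

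\subsection{Lower bounds}
\label{app:lower}

We use Le Cam's two-point method \citep[Chapter 2]{tsybakov}. The largest of the three terms in \eqref{eq:rate} is at least $\psi_n(\delta)/3$, so it suffices to construct a pair of distributions for each term.

\medskip\noindent\textbf{Reduction to one coordinate.}
Our mechanisms will be at least $1/12$ everywhere, so we may reflect $Y_T$ and assume that $\delta_T\ge0$. Let $X=(Y_1,\ldots,Y_{T-1})^\top$, with effect $\delta_X$. Put $\beta=-\delta_X/\|\delta_X\|$, or $\beta=0$ if $\delta_X=0$. If $T=1$, omit $X$. The effect on $Z=Y_T-\beta^\top X$ is
\[
a=\delta_T+\|\delta_X\|\in\bigl[\|\delta\|,\sqrt2\|\delta\|\bigr].
\]

Let $u_0(z)=-(1+z^2)^{p/2}$, with $p=2$ in the normal model. Its derivatives satisfy
\begin{equation}\label{eq:u0}
|u_0^{(j)}(z)|\le C(1+|z|)^{p-j},\qquad j=0,1,2.
\end{equation}
In group 1, let the coordinates of $X$ be independent with density proportional to $e^{u_0}$, and in group 2 shift them by $\delta_X$. Let $X$ always be observed. Let $Z$ be independent of $X$, and let the probability of observing $Y_T$ depend only on $Z$ and $G$.

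Under the first distribution, $Z$ has densities $\varphi$ and $\varphi(\cdot-a)$ in the two groups, and $Y_T$ is observed with probability $1/4$. Under the second, the densities are $\varphi^*$ and $\varphi^*(\cdot-a^*)$, where $a^*=a+d$ and $0\le d\le1/4$. Its observation probabilities $w_g^*(z)$ will lie in $[e^{-1}/4,e/4]\subset[1/12,1]$. The two effects on $\mathbf Y$ are $\delta$ and $\delta+de_T$, and both lie in $B_1$.

The linear map from $\mathbf Y$ to $(X,Z)$ and its inverse have norm at most 2. Constructions I and III below give normal densities with bounded parameters when $p=2$. In Constructions I and II, the log-densities of $Z$ have bounded second derivatives and differ from $u_0$ by at most $C(1+|z|)^{p-1}$. The resulting distributions thus belong to the relevant model when $M\ge M_0$.

In the rest of this subsection, $q_g$ and $q_g^*$ denote the subdensities of the observed $Z$. Put
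\[
I_g=\int(q_g^*/q_g-1)^2q_g .
\]
By the Cauchy--Schwarz inequality, the event that $Z$ is missing contributes at most $I_g/3$ to the chi-squared divergence for one subject. The law of $X$ is the same under both distributions. The divergence for the whole data set is therefore at most $\exp\{2n(I_1+I_2)\}-1$, and total variation is at most its square root. It suffices to show that $I_g\le Ck_0^2/n$, where $k_0$ is a small constant of our choice.

We use the following bound twice. Suppose that
\begin{equation}\label{eq:tailcond}
|\log(q_2^*/q_2)(z)|\le Cd(1+|z|)^{p-1}1\{|z|\ge r\},\qquad
q_2(z)\le\exp\{-|z|^p+C(1+|z|)^{p-1}\}.
\end{equation}
Then the inequality $|e^x-1|\le|x|e^{|x|}$ gives
\begin{equation}\label{eq:I}
I_2\le Cd^2\exp(-r^p/2).
\end{equation}

\medskip\noindent\textbf{Construction I: The first and third terms, in both models.}
Take $\varphi^*=\varphi\propto e^{u_0}$, and let
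\[
\lambda(z)=u_0(z-a^*)-u_0(z-a),\qquad w_1^*=\tfrac14,\qquad w_2^*(z)=\tfrac14\exp[-\lambda(z)1\{|z|<r\}].
\]
Then $I_1=0$, $|\lambda(z)|\le Cd(1+|z|)^{p-1}$, and \eqref{eq:tailcond} holds. With $r=0$ and $d=k_0n^{-1/2}$, observation is exactly proportional and $I_2\le Ck_0^2/n$.

Next take $r^p=2\Lambda_n(\eta)$ and $d=k_0\eta/r^{p-1}$. For small $k_0$ we have $|\lambda(z)|\le\eta$ when $|z|<r$, so \eqref{eq:po} holds with $c=1$. By \eqref{eq:I}, $I_2\le Ck_0^2\eta^2/(e+n\eta^2)\le Ck_0^2/n$.

\medskip\noindent\textbf{Construction II: The second term in $\cS_p(\eta)$.}
We may assume that $a>0$. Let $r^p=2\Lambda_n(\|\delta\|)$, $h=k_0/r^p$, and $d=ha$. Define
\[
u_1(z)=\frac1{a^*}\int_0^{a^*}u_0(z-s)\,ds,\qquad
u_2(z)=\frac1{a^*}\int_0^{a}u_0(z-s)\,ds.
\]
These functions have the same increments under the two different shifts:
\begin{equation}\label{eq:incr}
u_1(z)-u_1(z-a)=\frac1{a^*}\int_0^{a^*}\!\!\int_0^au_0'(z-s-t)\,dt\,ds=u_2(z)-u_2(z-a^*).
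\end{equation}
Fix a smooth function $\chi:\RR\to[0,1]$ that equals one on $[-2,2]$ and vanishes outside $[-3,3]$. Put
\[
v(z)=\chi(z/r)\{u_2(z)-u_1(z)\}=-\frac{\chi(z/r)}{a^*}\int_a^{a^*}u_0(z-s)\,ds.
\]
By \eqref{eq:u0} and $r\ge1$,
\[
|v|\le Chr^p=Ck_0,\qquad |v'(z)|\le Ch(1+|z|)^{p-1},\qquad |v''|\le Ch.
\]

Take $\varphi\propto e^{u_1}$, $\varphi^*\propto e^{u_1+v}$, and $w_1^*=w_2^*=\varphi/(4\varphi^*)$. For small $k_0$ we have $|v|\le1/2$, so $w_g^*$ lies in the required range. We have $I_1=0$ and
\[
\log(q_2^*/q_2)(z)=u_1(z-a^*)-u_1(z-a)+v(z-a^*)-v(z).
\]
This is bounded in absolute value by $Cd(1+|z|)^{p-1}$. If $|z|<r$, both $z$ and $z-a^*$ lie in $[-2r,2r]$, and the expression vanishes by \eqref{eq:incr}. Thus \eqref{eq:tailcond} holds, and
\[
I_2\le\frac{Ck_0^2\|\delta\|^2}{e+n\|\delta\|^2}\le\frac{Ck_0^2}n,\qquad d\ge\frac{k_0\|\delta\|}{2\Lambda_n(\|\delta\|)} .
\]

\medskip\noindent\textbf{Construction III: The second term in $\cN(\eta)$.}
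Let $r^2=4\Lambda_n(1)$, $h=k_0/r^2\le1/16$, and $d=ha$. Let $\varphi$ and $\varphi^*$ be the $N(-a/2,1)$ and $N(-a^*/2,1+h)$ densities. Under both distributions, the ratio of the treatment density of $Z$ to its control density is $e^{az}$. In each group, the log ratio of the second density to the first is therefore
\[
\lambda(z)=\frac{hz^2}{2(1+h)}-\frac12\log(1+h)-\frac{ha^2}8,\qquad|\lambda(z)|\le h(1+z^2).
\]
Take $w_1^*(z)=w_2^*(z)=\frac14\exp[-\lambda(z)1\{|z|<r\}]$, which lies in the required range if $k_0\le1/2$. Then $\log(q_g^*/q_g)=\lambda1\{|z|\ge r\}$ in both groups, so
\begin{equation}\label{eq:III}
I_g\le Ch^2e^{-r^2/4}\le\frac{Ck_0^2}{n\Lambda_n(1)^2},\qquad
d=\frac{k_0a}{4\Lambda_n(1)}\ge\frac{k_0\|\delta\|}{4\Lambda_n(1)} .
\end{equation}
This completes the proof of Theorem~\ref{thm:rate}(b).\qed

\subsection{Proof of Corollary \ref{cor:test}}

The level follows from the coverage of $\cC_n$. In both models, monotonicity of $\Lambda_n$ gives
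\[
\psi_n(\delta)\le\psi_n(\delta^\circ)+|\delta_T|/\Lambda_n(|\delta_T|).
\]
If $|\delta_T|\ge K'\psi_n(\delta^\circ)\ge K'n^{-1/2}$, then $\Lambda_n(|\delta_T|)\ge2\log K'$. For large $K'$ it follows that $K\psi_n(\delta)<|\delta_T|$, so the test rejects on the event in Theorem~\ref{thm:rate}(a). The converse is Theorem~\ref{thm:rate}(b) applied at $\delta^\circ$.\qed

\section{Proof of Theorem \ref{thm:id}}
\label{app:id}

\noindent\textbf{Part (a).}
Let $(f^*,\delta^*,w_1^*,c^*w_1^*)$ give the same subdensities. Put $u=\log f$ and $v=\log(w_1/w_1^*)$. The function $v$ is bounded, and equality of the control subdensities gives $f^*=e^{u+v}$. Let $d=\delta^*-\delta$ and $b=\log(c^*/c)$. Equality of the treatment subdensities at $y+\delta^*$ gives
\begin{equation}\label{eq:cocycle}
u(y+d)-u(y)=b+v(y)-v(y+\delta^*)\quad\text{for almost every }y.
\end{equation}

For an integer $m\ge1$, let $\bar f(y)$ be the geometric mean of $f(y+j\delta^*)$, $j=0,\ldots,m-1$. It is positive almost everywhere. It is also bounded by the arithmetic mean, so $\int e^{\lambda\|y\|}\bar f(y)\,dy<\infty$. When \eqref{eq:cocycle} is averaged over the same translates, the terms in $v$ telescope:
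\[
|\log\bar f(y+d)-\log\bar f(y)-b|\le2\|v\|_\infty/m .
\]
Choose $\sigma\in\{-1,1\}$ with $\sigma b\ge0$. Iteration gives $\bar f(y+\sigma Nd)\ge\bar f(y)\exp(-2N\|v\|_\infty/m)$ almost everywhere, for all integers $N\ge1$. Hence
\[
\int e^{\lambda\|y\|}\bar f(y)\,dy\ge
\exp\bigl\{N(\lambda\|d\|-2\|v\|_\infty/m)-\lambda\bigr\}\int_{B_1}\bar f(y)\,dy .
\]
If $d\ne0$, fix $m>2\|v\|_\infty/(\lambda\|d\|)$ and let $N\to\infty$. The right side diverges, which is a contradiction.

\medskip\noindent\textbf{Part (b).}
It suffices to treat $T=2$, since independent normal coordinates with zero effect can be added as earlier visits. Choose an integer $m$ with $m/(m+1)>s$, and define
\[
F(y)=\max\{|y_1|^m,|y_2|^{m/(m+1)}\},\qquad\Psi(y)=\int_0^{y_1}F(t,y_2)\,dt.
\]
Direct integration gives
\[
\Psi(y)=\begin{cases}
y_1|y_2|^{m/(m+1)},&|y_1|^{m+1}\le|y_2|,\\
\operatorname{sign}(y_1)\,(|y_1|^{m+1}+m|y_2|)/(m+1),&|y_1|^{m+1}>|y_2|.
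\end{cases}
\]
Thus $\Psi$ is continuous, and it is 1-Lipschitz in $y_2$. Put
\[
u(y)=\Psi(y)-\Psi(y+e_1),\qquad v(y)=\Psi(y+e_2)-\Psi(y).
\]
Then $|v|\le1$ and
\[
-u(y)=\int_0^1F(y_1+t,y_2)\,dt\ge C^{-1}\|y\|^{m/(m+1)}-C.
\]
The densities $f\propto e^u$ and $f^*\propto e^{u+v}$ are therefore positive and continuous, and they have the required moment. Their ratio lies in $[e^{-2},e^2]$.

Take $w_1=w_2=e^{-2}$ and $w_1^*=w_2^*=e^{-2}f/f^*$, so that the control subdensities agree. Take $\delta=e_1-e_2$ and $\delta^*=e_1$. The definitions give $u(y+e_2)-u(y)=v(y)-v(y+e_1)$. This is \eqref{eq:cocycle} with $b=0$, so the treatment subdensities also agree. Let noncompleters have no observed outcomes. The two observed-data distributions are then identical, while $\delta_2=-1$ and $\delta_2^*=0$.\qed

\section{Proof of Theorem \ref{thm:mmrm}}
\label{app:mmrm}

We suppress the dependence of the distribution on $n$. Write $\Sigma=LDL^\top$ as in Section~\ref{sec:mmrm}, and define
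\[
\tau=D^{-1}L^{-1}\delta,\qquad\hat\tau=\hat D^{-1}\hat L^{-1}\hat\delta.
\]
Then $\delta=LD\tau$, $\hat\delta=\hat L\hat D\hat\tau$, and $\tilde\delta=\tilde L\tilde D\hat\tau$. We show first that $\hat\tau$ is correctly centered, although $\hat\delta$ need not be.

\medskip\noindent\textbf{Sequential form of MMRM.}
With monotone data, the normal likelihood factorizes into the regressions of $Y_t$ on group and $Y_1,\ldots,Y_{t-1}$ among subjects with $R\ge t$ \citep{anderson}. Let $\hat\beta_t$ be the fitted slopes on the earlier outcomes. Row $t$ of $\hat L^{-1}$ is $(-\hat\beta_t^\top,1,0,\ldots,0)$. The mean squared residual is $\hat D_{tt}$, and the group coefficient is $(\hat L^{-1}\hat\delta)_t$.

Let $\bar X_{gt}$ be the group means of $X_t=(Y_1,\ldots,Y_t)^\top$ among these subjects. Let $\hat\Gamma_t$ be the pooled within-group covariance matrix, with divisor $N_{1t}+N_{2t}$. The group coefficient equals $(-\hat\beta_t^\top,1)(\bar X_{2t}-\bar X_{1t})$, and the last row of $\hat\Gamma_t^{-1}$ is $(-\hat\beta_t^\top,1)/\hat D_{tt}$. Hence
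\begin{equation}\label{eq:lda}
\hat\tau_t=\bigl\{\hat\Gamma_t^{-1}(\bar X_{2t}-\bar X_{1t})\bigr\}_t .
\end{equation}
Similarly, let $\Sigma_t$ be the leading $t\times t$ block of $\Sigma$, and put $\theta^{(t)}=\Sigma_t^{-1}(\delta_1,\ldots,\delta_t)^\top$. Then $\tau_t$ is the last coordinate of $\theta^{(t)}$.

\medskip\noindent\textbf{Part (a).}
Let $P_{gt}$ be the law of $X_t$ given $R\ge t$ and $G=g$, and let $\nu_{gt}=\Pr(R\ge t\mid G=g)$. Since $\nu_{gt}\ge\varepsilon\Pr(\mathbf Y\in A\mid G=g)$, these probabilities are bounded away from zero. Each $P_{gt}$ is thus dominated by a constant multiple of a normal law with bounded parameters. Its exponential moments of any fixed order are uniformly bounded, and so are the densities of its projections on unit vectors. In particular, the covariance matrix $\Gamma_t$ of $P_{1t}$ has eigenvalues bounded away from zero and infinity.

By \eqref{eq:seq}, $dP_{2t}/dP_{1t}(x)\propto\exp(x^\top\theta^{(t)})$. Taylor expansion of the cumulant generating function of $P_{1t}$ shows that the means of $P_{2t}$ and $P_{1t}$ differ by $\Gamma_t\theta^{(t)}+O(\|\delta\|^2)$. Their covariance matrices differ by $O(\|\delta\|)$. With $a_n=n^{-1/2}+\|\delta\|$, we obtain
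\begin{equation}\label{eq:gamma}
\hat\Gamma_t=\Gamma_t+O_p(a_n).
\end{equation}

Let $\zeta_t$ be the residual of $Y_t$ from its linear projection on $1,Y_1,\ldots,Y_{t-1}$ under $P_{1t}$, and let $s_t^2$ be its variance under that law. Let $\bar\zeta_{gt}$ be its sample mean among the subjects of group $g$ with $R\ge t$, minus its mean under $P_{gt}$. Substitution in \eqref{eq:lda} gives
\begin{equation}\label{eq:tau}
\hat\tau_t=\tau_t+s_t^{-2}(\bar\zeta_{2t}-\bar\zeta_{1t})+O_p(a_n^2),
\end{equation}
and $a_n^2=o(n^{-1/2})$. Moreover,
\[
\bar\zeta_{gt}=\frac1{n\nu_{gt}}\sum_{i:\,G_i=g}\xi_{it}+o_p(n^{-1/2}),\qquad
\xi_{it}=1\{R_i\ge t\}(\zeta_{it}-\mathrm E_{P_{gt}}\zeta_t).
\]

The variables $\xi_{it}$ have mean zero, bounded fourth moments, and variance $\nu_{gt}s_t^2+O(\|\delta\|)$. For $j<t$, monotonicity gives
\[
\mathrm E(\xi_{ij}\xi_{it})=\nu_{gt}\operatorname{Cov}_{P_{gt}}(\zeta_j,\zeta_t).
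\]
This is zero in group 1, because $\zeta_j$ is an affine function of $Y_1,\ldots,Y_{t-1}$. In group 2 it is $O(\|\delta\|)$.

Every subsequence has a further subsequence along which $\Sigma$, the $s_t^2$, and the $\nu_{gt}$ converge. Along it, Lyapunov's central limit theorem yields
\[
\sqrt n(\hat\tau-\tau)\xrightarrow{d}N(0,\Xi),\qquad
\Xi=\lim\diag\{s_t^{-2}(\nu_{1t}^{-1}+\nu_{2t}^{-1})\}.
\]
The factors $L$ and $D$ are Lipschitz functions of $\Sigma$ on the parameter set. By Lemma~\ref{lem:cov},
\[
\tilde\delta-\delta=\tilde L\tilde D(\hat\tau-\tau)+(\tilde L\tilde D-LD)\tau
=LD(\hat\tau-\tau)+o_p(n^{-1/2})+O_p(\|\delta\|/\log n).
\]
The last term is $o_p(n^{-1/2})$ by assumption. Also $\hat D_{tt}-s_t^2\xrightarrow{p}0$ and $N_{gt}/n-\nu_{gt}\xrightarrow{p}0$. Hence $n\tilde V$ converges in probability to the limit of $LD\,\Xi\,DL^\top$, which is the positive-definite limiting covariance matrix of $\sqrt n(\tilde\delta-\delta)$. The conclusions of (a) hold along the further subsequence, and therefore along the whole sequence.

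\medskip\noindent\textbf{Part (b).}
Under MAR, $\Pr(R\ge t\mid\mathbf Y,G)$ depends on $\mathbf Y$ only through $Y_1,\ldots,Y_{t-1}$. The conditional law of $Y_t$ given the earlier outcomes is then the same under $P_{1t}$ as in the full control population. The slopes and residual variances therefore agree, and \eqref{eq:gamma} gives $\hat L\hat D=LD+O_p(a_n)$. Consequently,
\[
\tilde\delta-\hat\delta=(\tilde L\tilde D-\hat L\hat D)\hat\tau
=O_p(1/\log n+a_n)\,O_p(a_n)=o_p(n^{-1/2}).
\]

\medskip\noindent\textbf{Part (c).}
Apply Construction III of Appendix~\ref{app:lower} at $\delta_n$. Only the final visit can be missing, and the mechanism is the same in the two groups, so both distributions belong to $\cN_{\mathrm{seq}}$. By \eqref{eq:III}, the total variation distance between the observed-data laws tends to zero. The difference $d_n$ between the final-visit effects satisfies $d_n=o(\|\delta_n\|)$ and $\liminf\sqrt n|d_n|>0$.

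Suppose that an estimator had the stated limits along both sequences, and let $E_n$ be $\sqrt n$ times its difference from $\delta_{n,T}$. Along the first sequence, both $E_n$ and $E_n-\sqrt n\,d_n$ would then converge to mean-zero normal laws. This forces $\sqrt n\,d_n\to0$, which is a contradiction.\qed

\end{document}
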